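# A Note on When the Likelihood Ratio Statistic Vanishes in High-Dimensional Exploratory Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio statistic for a $k$-factor model on $p$ variables decreases with $k$ and eventually equals zero. Its nominal degrees of freedom run out at the Ledermann bound, $k\approx p-\sqrt{2p}$. With probability one the statistic does not vanish earlier. However, counting parameters does not tell us when it does vanish, because an open set of covariance matrices requires $p-1$ factors. We show that the parameter count is asymptotically correct in high dimensions. For normal data with $o(\sqrt p)$ true factors, arbitrary loadings and unique variances, and sample size $N$ satisfying $\limsup p/N<1$, the smallest number of factors that reproduces the sample covariance matrix exactly is $p-\{1+o_P(1)\}\sqrt{2p}$. Moreover, such a fit exists without Heywood cases.

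## 1 Introduction

Exploratory factor analysis represents a covariance matrix as a diagonal matrix plus a positive semidefinite matrix of low rank. The rank is often chosen by computing the likelihood ratio statistics $T_0\ge T_1\ge\cdots$ of models with more and more factors. Each $T_k$ is compared with a chi-square distribution on
$$f_k=\{(p-k)^2-p-k\}/2$$
degrees of freedom.

The beginning of this sequence has been studied extensively. He, Wang and Xu (2021) determined how fast $p$ may grow before the chi-square approximation fails, both for $T_0$ and for a test with a specified factor structure. Further limit theory for $T_0$ appears in Jiang and Yang (2013), Li et al. (2026) and Zhao (2026). When more factors are fitted than are present, the chi-square approximation fails even for fixed $p$ (Hayashi et al., 2007; Drton, 2009; Chen et al., 2020).

Less is known about the end of the sequence. Ledermann (1937) compared the numbers of equations and unknowns, which suggests that the fit becomes exact once $f_k\le0$. Shapiro (1982) proved that fewer factors almost never suffice; see also Bekker and ten Berge (1997) and Drton et al. (2007). The converse is false, since the solution must be real and positive semidefinite. Some covariance matrices require $p-1$ factors, as do all matrices near them (Reiersøl, 1941; Guttman, 1958). For a sample covariance matrix, these results place the first zero of $T_k$ somewhere between about $p-\sqrt{2p}$ and $p-1$. Does the statistic run out at the same place as its degrees of freedom?

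This paper shows that it does, to first order in $p-k$ and with the exact constant $\sqrt2$. The result holds for every growth rate of $p$ with $\limsup p/N<1$. To our knowledge, even the order $\sqrt p$ had not been established.

Section 2.1 defines the problem, Section 2.2 gives the results, and Section 3 discusses their limitations. The proofs are in the appendix.

## 2 Exact Fit under High Dimensions

### 2.1 The likelihood ratio statistic and the Ledermann bound

Consider $N>p$ independent observations from $\mathcal N(\mu,\Sigma)$, where
$$\Sigma=\Lambda\Lambda^\top+\Psi, \tag{1}$$
$\Lambda$ is a $p\times k_0$ matrix, and $\Psi$ is diagonal and positive definite. Let $\hat\Sigma$ be the unbiased sample covariance matrix, and let $\mathcal M_k$ be the set of matrices of the form (1) with at most $k$ factors. The likelihood ratio statistic is
$$T_k=(N-1)\inf_{\Sigma'\in\mathcal M_k}\big\{\operatorname{tr}(\hat\Sigma\Sigma'^{-1})-\log|\hat\Sigma\Sigma'^{-1}|-p\big\},\qquad 0\le k\le p.$$
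It vanishes exactly when $\hat\Sigma$ belongs to the closure of $\mathcal M_k$. The closure includes fits in which some unique variances are zero, known as Heywood cases. We study
$$k^*=\min\{k:T_k=0\}.$$
Since $f_k=(p-k)(p-k+1)/2-p$, the inequality $f_k\le0$ is equivalent to $k\ge p-(\sqrt{8p+1}-1)/2$. This is the Ledermann bound.

### 2.2 Main results

We first illustrate why $k^*$ cannot be found by counting parameters.

**Numerical Example 1.** *Let $p=100$, so that $f_{86}=5$ and $f_{87}=-9$. Suppose $\hat\Sigma$ has unit diagonal and all other entries equal to $-0.005$. Then every entry of $\hat\Sigma^{-1}$ is positive. If $\Psi'$ is positive diagonal and $\hat\Sigma-\Psi'\succeq0$, then $\Psi'^{-1}-\hat\Sigma^{-1}$ is positive semidefinite, has the same rank as $\hat\Sigma-\Psi'$, and has negative off-diagonal entries. By the Perron–Frobenius theorem, its kernel has dimension at most one. The argument applies to all nearby matrices, so $T_{98}>0$ throughout a neighborhood of $\hat\Sigma$.*

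The first theorem shows that, in high dimensions, such obstructions typically cost only $o(\sqrt p)$ factors.

**Theorem 1.** *Suppose $p\to\infty$, $\limsup p/N<1$ and $k_0=o(\sqrt p)$. The matrices $\Lambda$ and $\Psi$ in (1) may depend arbitrarily on $p$. For $k=k(p)\in\{0,\dots,p\}$,*

*(i) if $f_k>0$, then $\Pr(T_k=0)=0$;*

*(ii) if $\limsup f_k/p<0$, then $\Pr(T_k=0)\to1$.*

*Consequently,*
$$\frac{p-k^*}{\sqrt{2p}}\xrightarrow{P}1 .$$

Part (i) is due to Shapiro (1982), and part (ii) is the new assertion. No condition on the strength of the factors is needed. The boundaries $p\asymp N^{1/2}$ and $p\asymp N^{2/3}$ of He et al. (2021) play no role at this end of the sequence.

Overfactoring is a familiar source of Heywood cases, so one might expect the fit in part (ii) to require them. The next theorem shows that it does not.

**Theorem 2.** *Under the conditions of Theorem 1 (ii), there are constants $c,C>0$ such that, with probability tending to one,*
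$$\hat\Sigma=\hat\Lambda\hat\Lambda^\top+\hat\Psi$$
*for a $p\times k$ matrix $\hat\Lambda$ and a diagonal matrix $\hat\Psi$ satisfying*
$$\min_j\hat\Psi_{jj}/\Psi_{jj}\ge c,\qquad \max_j|\hat\Psi_{jj}/\Psi_{jj}-1|\le C\sqrt{p/N}.$$

This fit attains the saturated likelihood and is therefore a global maximum likelihood solution. When $p/N\to0$, all its unique variances are consistent, although almost all its factors are spurious.

**Remark 1.** An exact fit with $p-m$ factors requires $m(m-1)/2$ equations to hold in $p-m$ unique variances. We choose candidate unique variances for which the reduced covariance matrix is nearly singular. The equations at two different candidates are then nearly uncorrelated, and there are so many candidates that we can afford to lose a constant fraction of them per equation. We impose the equations approximately, one variable at a time, and remove the remaining error by a fixed point argument.

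Several ingredients are adapted from other work. Adding constraints while controlling overlaps is familiar from perceptron models (Talagrand, 2011). Lemma 3 uses the leave-one-out method of Silverstein and Bai (1995). The decomposition in Lemma 4 is inspired by pinning arguments (Montanari, 2008; Raghavendra and Tan, 2012). The two nets in Lemma 5 follow the separation of compressible and incompressible vectors in Rudelson and Vershynin (2008).

**Remark 2.** Minimum trace factor analysis is the usual convex substitute for minimizing the rank; see Saunderson et al. (2012). For the analogous trace minimization with a Gaussian symmetric matrix, nonrigorous calculations predict a kernel of dimension of order $p^{2/5}$ (Hastings, 2000; Aspelmeier and Moore, 2004). If that prediction carries over to sample covariance matrices, Theorem 1 implies that the convex method attains a vanishing fraction of the possible rank reduction.

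## 3 Discussions

We have shown that the Ledermann bound gives the asymptotically correct rank reduction for sample covariance matrices from a factor model with few factors. Some restriction on the population is necessary. If $\Sigma^{-1}$ has positive entries and $N$ grows fast enough, the argument of Numerical Example 1 gives $k^*=p-1$ with probability tending to one.

The results leave a window of $o(\sqrt p)$ values of $k$ undecided. In particular, we do not prove that $k^*$ equals the smallest $k$ with $f_k\le0$. The proof gives neither an efficient algorithm nor useful constants for moderate $p$. Nonnormal data, the case $p/N\to1$, and larger $k_0$ also remain to be studied.

# Appendix

## A Proofs

Section A.1 deduces Theorem 1 from Theorem 2. Section A.2 proves Theorem 2 using three lemmas, which are proved in Section A.3.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $D_v=\operatorname{diag}(v)$. The matrix $\operatorname{off}(H)$ is $H$ with its diagonal set to zero. An event is *negligible* if, for every $K$, its probability is at most $e^{-Kp}$ for all large $p$.

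We use two standard inequalities for a standard normal vector $z$. An $L$-Lipschitz function of $z$ differs from its mean, or from its median, by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\Pr(|z^\top Hz-\operatorname{tr}H|>t)\le2\exp\{-c\min(t^2/\|H\|_F^2,\ t/\|H\|)\}.$$
It follows that, for an $n\times m$ standard normal matrix $X$ with $m^2\le2p$ and for $t\ge1$,
$$\Pr\big\{\|X^\top HX-(\operatorname{tr}H)I\|_F>Ct(\sqrt p\,\|H\|_F+p\|H\|)\big\}\le e^{-tp}. \tag{2}$$
Indeed, apply the Hanson–Wright inequality to $B\otimes H$, with $B$ ranging over a $1/2$-net of the Frobenius unit sphere of size at most $5^{m^2}$.

### A.1 Proof of Theorem 1

The closure of $\mathcal M_k$ is semialgebraic, of dimension at most $p+pk-k(k-1)/2=p(p+1)/2-f_k$. Since $\hat\Sigma$ has a density, part (i) follows, and so $p-k^*\le\sqrt{2p}$ almost surely. Part (ii) follows from Theorem 2. Applying it with $k=p-\lfloor(1-\epsilon)\sqrt{2p}\rfloor$ for each $\epsilon\in(0,1)$ proves the last assertion. ∎

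### A.2 Proof of Theorem 2

**Step 1: Reduction to quadratic equations.** We may write $(N-1)\hat\Sigma=V^\top V$ with $V=F\Lambda^\top+U\Psi^{1/2}$, where $F$ and $U$ are independent standard normal matrices with $N-1$ rows. If $\Pi_F$ projects onto the columns of $F$, then
$$(N-1)\hat\Sigma=V^\top\Pi_FV+\Psi^{1/2}S\Psi^{1/2},\qquad S=U^\top(I-\Pi_F)U.$$
The first term is positive semidefinite of rank at most $k_0$. The matrix $S$ is standard Wishart with $n=N-1-k_0$ degrees of freedom, and eventually $p/n\le c_0$ for some $c_0<1$.

Fix $\delta\in(0,1)$, and put $m=\lfloor\sqrt{2(1-\delta)p}\rfloor$ and $r=p-m$. For small $\delta$, we have $r+k_0\le k$ eventually. It therefore suffices to find, with probability tending to one, a diagonal $D$ such that
$$S-D\succeq0,\qquad \operatorname{rank}(S-D)=r,\qquad D_{jj}\ge cn,\qquad |D_{jj}-n|\le C\sqrt{np}. \tag{3}$$

Write $S=(Y,X)^\top(Y,X)$, where $Y$ is $n\times r$, $X=(x_1,\dots,x_m)$ is $n\times m$, and all entries are independent standard normal. For $\psi\in(0,\infty)^r$ with $Y^\top Y\succ D_\psi$, define
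$$G=(Y^\top Y-D_\psi)^{-1},\qquad A=A(\psi)=I-YGY^\top=(I-YD_\psi^{-1}Y^\top)^{-1}.$$
If $\operatorname{off}(X^\top AX)=0$, the Schur complement formula shows that $D=\operatorname{diag}(D_\psi,X^\top AX)$ has the first two properties in (3). Put $M_b=b(b-1)/2$. The number of equations is $M=M_m\le(1-\delta)p$.

From now on, $c$ and $C$ depend only on $c_0$ and $\delta$. We fix a sufficiently small $\kappa=\kappa(c_0,\delta)>0$, set
$$\sigma=\kappa^{72/\delta},\qquad \beta=\kappa^{-700/\delta},\qquad h=(\log p)^5,$$
and let $p\to\infty$. The symbols $O(\cdot)$, $o(\cdot)$ and $c_\kappa>0$ may depend on $\kappa$. All estimates are uniform in the candidates $\theta,\theta'$ defined next.

**Step 2: The candidates.** Choose $\gamma\in(0,1)$ with $(1+\gamma)^5\le1/c_0$. Let $\pi$ be the law of $\theta=\omega/\|\omega\|$, where $\omega$ is uniform on $[1,1+\gamma]^r$. For $\theta$ in its support, put
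$$w=\sqrt{(1-\kappa)n}\,\theta,\qquad a=n-\sum_jw_j,\qquad \psi_j=a(1-1/w_j).$$
Then $w_j\ge1+\gamma$ and $\frac13\sqrt{n/r}\le w_j\le2\sqrt{n/r}$. Since $\sum_jw_j\le\sqrt{nr}$,
$$cn\le\psi_j\le a\le n,\qquad n-\psi_j\le4\sqrt{np}. \tag{4}$$
Call $\theta$ *admissible* if
$$c\kappa^2\sqrt{np}\,I\preceq Y^\top Y-D_\psi\preceq C\sqrt{np}\,I, \tag{5}$$
with the constants supplied by Lemma 3. In that case,
$$\|Y\|\le C\sqrt n,\qquad \|A\|\le C\kappa^{-2}\sqrt{n/p},\qquad \|A\|_F\le C\kappa^{-2}\sqrt n. \tag{6}$$

Quantities belonging to a second candidate $\theta'$ carry a prime. Define
$$\rho=\rho(\theta,\theta')=\frac{\kappa n}{n-w^\top w'}=\frac{\kappa}{\kappa+(1-\kappa)\|\theta-\theta'\|^2/2}.$$
If $\|\theta-\theta'\|\le t$, then $\omega$ lies in a cylinder about the line through $\theta'$, of radius $2t\sqrt r$ and length $4\sqrt r$. Comparing volumes gives $\pi\{\|\theta-\theta'\|\le t\}\le(Ct)^{r-1}$.

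When $\rho>\sqrt\kappa$, we have $\|\theta-\theta'\|\le2\kappa^{1/4}$ and $(1-\rho^2)^{-1}\le8\sqrt\kappa/\|\theta-\theta'\|^2$. As $M\le r-2$, summing over dyadic distances yields
$$\iint_{\rho>\sqrt\kappa}(1-\rho^2)^{-M/2}\,d\pi\,d\pi\le\sum_{i\ge0}(C\kappa^{1/4}2^{-i})^{r-1}(C2^i)^M\le\kappa^{p/5}. \tag{7}$$

**Step 3: Weights and correlated pairs.** Let $P_b=P_b(\theta)$ be the orthogonal projection onto the span of $Ax_1,\dots,Ax_{b-1}$. It has rank $b-1$ and is measurable with respect to the $\sigma$-field $\mathcal F_{b-1}$ generated by $Y,x_1,\dots,x_{b-1}$. Our equations are equivalent to $P_bx_b=0$ for all $b\le m$.

Let $W_0(\theta)$ be the indicator that $\theta$ is admissible and $|\operatorname{tr}A-a|\le\kappa\sqrt{np}/2$. Set
$$W_b=W_{b-1}\,e^{-\beta\|P_bx_b\|^2/2}\,\mathbf 1\{|x_b^\top Ax_b-a|\le\kappa\sqrt{np}\},\qquad Z_b=\int W_b\,d\pi,$$
with $W_b=0$ whenever $W_0=0$. By Lemma 3 (i), $Z_0\to1$ in probability.

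Call an admissible pair *regular at step $b$* if $P_bP_b'$ has at most $h$ singular values above $\rho+\epsilon_p$, where $\epsilon_p\to0$ is given by Lemma 3 (ii). By that lemma, the event that a given pair is admissible and irregular at some step is negligible.

Let $s_1,\dots,s_{b-1}$ be the cosines of the principal angles between the ranges of $P_b$ and $P'_b$. For a pair regular at step $b$,
$$\mathrm E\big[e^{-\beta x_b^\top(P_b+P_b')x_b/2}\mid\mathcal F_{b-1}\big]=\prod_{i<b}\{(1+\beta)^2-\beta^2s_i^2\}^{-1/2}\le\beta^{h-(b-1)}(1-\rho^2)^{-(b-1)/2}. \tag{8}$$
Here each expression in braces is at least one. For large $p$, it is also at least $\beta^2(1-\rho^2)$ whenever $s_i\le\rho+\epsilon_p$.

Define the $\mathcal F_{b-1}$-measurable variable
$$R_b=\iint W_{b-1}W'_{b-1}\,\mathbf 1\{\rho>\sqrt\kappa\text{ or the pair is irregular at step }b\}\,d\pi\,d\pi.$$
Since the weights are at most one, pairs that are irregular at some step contribute at most $e^{-Kp}$ to $\mathrm ER_b$, for any $K$. For the other pairs, apply (8) successively at steps $b-1,\dots,1$, and then use (7). This gives $\mathrm ER_b\le e^{o(p)}\beta^{-M_{b-1}}\kappa^{p/5}$. By Markov's inequality, with probability tending to one,
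$$R_b\le\beta^{-M_{b-1}}\kappa^{p/6}\qquad\text{for all }b\le m. \tag{9}$$

**Step 4: A lower bound on the total weight.** We show that, with probability tending to one,
$$Z_b\ge\tfrac12\beta^{-M_b/2}e^{-bm}\qquad\text{for all }b\le m. \tag{10}$$
Condition on $\mathcal F_{b-1}$, and suppose that (10) holds at index $b-1$ and (9) holds at index $b$. Let $d\mu=W_{b-1}\,d\pi/Z_{b-1}$. The $\mu\otimes\mu$-probability that $P_bP'_b$ has more than $h$ singular values above $2\sqrt\kappa$ is at most
$$R_b/Z_{b-1}^2\le4e^{4p}\kappa^{p/6}\le e^{-p}.$$
For small $\kappa$ we have $2\sqrt\kappa\log^3(1+\beta)\le1/50$, so Lemma 4 applies with $\tau=2\sqrt\kappa$. Except with conditional probability $e^{-c_\kappa m}$,
$$\int e^{-\beta\|P_bx_b\|^2/2}\,d\mu\ge\beta^{-(b-1)/2}e^{-m/2}.$$

By (6) and the Hanson–Wright inequality, each candidate with $W_{b-1}>0$ violates $|x_b^\top Ax_b-a|\le\kappa\sqrt{np}$ with probability at most $e^{-2c_\kappa p}$. Thus the violating candidates have $\mu$-measure at most $e^{-c_\kappa p}$, except with probability $e^{-c_\kappa p}$.

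Since $m=o(p)$, these two bounds give $Z_b/Z_{b-1}\ge\beta^{-(b-1)/2}e^{-m}$. A union bound over $b$ proves (10). In particular,
$$Z_m\ge\tfrac12\beta^{-M/2}e^{-2p}. \tag{11}$$

**Step 5: A well-conditioned approximate solution.** For $v\in\mathbb R^r$ and $l\ge1$, put
$$J_l(v)=(np)^{(l-1)/2}X^\top YG(D_vG)^lY^\top X.$$
Call an admissible candidate *stable* if the following two conditions hold.

- **(S1)** For all $l$ and $v$, both $\|\operatorname{off}J_l(v)\|_F$ and $\max_b|J_l(v)_{bb}|$ are at most $(\kappa^{-6}\|v\|_\infty)^l$.
- **(S2)** The image of $[-1,1]^r$ under $v\mapsto\operatorname{off}J_1(v)$ contains every symmetric matrix with zero diagonal and Frobenius norm at most $\sigma$.

We claim that, with probability tending to one, some stable candidate has $W_m>0$ and
$$\|AX\|^2\le\kappa^{-6}n,\qquad \sum_b\|P_bx_b\|^2\le p/\sqrt\beta. \tag{12}$$

By (2) with $H=A^2$ and $t=1/\kappa$, an admissible candidate violates the first inequality with probability at most $e^{-p/\kappa}$. A candidate violating the second has $W_m\le e^{-\sqrt\beta p/2}$. Both bounds are below $\beta^{-M/2}\kappa^p$ for small $\kappa$.

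To treat unstable candidates, split $X=X^\parallel+X^\perp$ along the column space of $Y$ and its orthogonal complement. Given $Y$, the two parts are independent. Stability depends only on $(Y,X^\parallel)$, and $A$ is the identity on the complement. Let $X_{<b}=(x_1,\dots,x_{b-1})$. Then
$$(AX_{<b})^\top P_bx_b=X_{<b}^\top Ax_b=u_b+(X_{<b}^\perp)^\top x_b^\perp, \tag{13}$$
where $u_b$ is determined by $(Y,X^\parallel)$. On the first event in (12), it follows that
$$W_m\le\prod_b\exp\Big\{-\frac{\beta\kappa^6}{2n}\|u_b+(X_{<b}^\perp)^\top x_b^\perp\|^2\Big\}.$$

Apply (2) to the projection onto the complement, with $t=\log p$. Outside a negligible event, each matrix $(X^\perp_{<b})^\top X^\perp_{<b}$ has at most $h$ eigenvalues below $(n-r)/2$. When this holds at index $b$, the expectation of the $b$th factor over $x_b^\perp$ is at most
$$\big|I+\beta\kappa^6n^{-1}(X^\perp_{<b})^\top X^\perp_{<b}\big|^{-1/2}\le(c\beta\kappa^6)^{-(b-1-h)/2}.$$
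The product of these bounds is at most $\beta^{-M/2}\kappa^{-4p}$. Integrate successively over $x_m^\perp,\dots,x_1^\perp$, and then use Lemma 5, which bounds the probability of instability by $\kappa^{5p}$.

Altogether, the candidates that are unstable or violate (12) have expected total weight at most $4\beta^{-M/2}\kappa^p$. Markov's inequality and (11) prove the claim.

**Step 6: An exact solution.** Fix a candidate given by Step 5, and put
$$B_0=\operatorname{off}(X^\top AX)/\sqrt{np},\qquad \Delta=\sigma\kappa^{13}.$$
By (12) and (13), $\|B_0\|_F\le\sqrt2\kappa^{-3}\beta^{-1/4}\le\sigma\Delta/2$.

For $\|v\|_\infty\le\Delta$, let $\tilde\psi=\psi+\sqrt{np}\,v$. By (5), $Y^\top Y\succ D_{\tilde\psi}$, and the Neumann series gives
$$X^\top A(\tilde\psi)X=X^\top AX-\sqrt{np}\sum_{l\ge1}J_l(v).$$
By (S1), the continuous function $B_1(v)=\sum_{l\ge2}\operatorname{off}J_l(v)$ satisfies $\|B_1(v)\|_F\le2\kappa^{-12}\Delta^2\le\sigma\Delta/2$. Hence, by (S2), the correspondence
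$$v\longmapsto\{u\in[-\Delta,\Delta]^r:\operatorname{off}J_1(u)=B_0-B_1(v)\}$$
has nonempty convex values on the cube $[-\Delta,\Delta]^r$. Its graph is closed, so Kakutani's theorem gives a fixed point.

At that point, $X^\top A(\tilde\psi)X$ is diagonal. By (S1) and $W_m>0$, its diagonal entries lie within $2\kappa\sqrt{np}$ of $a$. Together with (4), this proves (3). ∎

### A.3 Lemmas

**Lemma 3.** *The constants in (5) and a sequence $\epsilon_p\to0$ can be chosen so that the following hold uniformly in $\theta,\theta'$.*

*(i) With probability tending to one, $\theta$ is admissible and $|\operatorname{tr}A-a|\le\epsilon_p\sqrt{np}$.*

*(ii) The event that $\theta,\theta'$ are admissible and some $P_bP'_b$ has more than $h$ singular values above $\rho+\epsilon_p$ is negligible.*

*Proof.* **Admissibility.** With probability tending to one, $\|Y\|\le\sqrt n+2\sqrt p$. Together with (4), this gives the upper bound in (5).

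For the lower bound, we use the comparison inequality of Gordon (1988). For independent standard normal $g_0\in\mathbb R$, $g\in\mathbb R^n$ and $\xi\in\mathbb R^r$, independent of $Y$, and any continuous function $\lambda$ on the unit sphere,
$$\Pr\{\|Yv\|+g_0\ge\lambda(v)\text{ for all unit }v\}\ge\Pr\{\|g\|-\xi^\top v\ge\lambda(v)\text{ for all unit }v\}.$$
Put $s=(\kappa/4)\sqrt{r/n}$, so that $sw_j\le\kappa/2$. For unit $v$, the arithmetic–geometric mean inequality gives
$$(v^\top D_\psi v)^{1/2}\le\frac a{2\sqrt n}+\frac{\sqrt n}2\Big(1-\sum_j\frac{v_j^2}{w_j}\Big),\qquad \xi_jv_j\le\frac{\sqrt n}2\Big(\frac1{w_j}-s\Big)v_j^2+\frac{\xi_j^2w_j}{2\sqrt n(1-sw_j)}.$$
Therefore
$$\xi^\top v+(v^\top D_\psi v)^{1/2}\le\frac{a+n(1-s)}{2\sqrt n}+\sum_j\frac{\xi_j^2w_j}{2\sqrt n(1-sw_j)}.$$
The right side does not depend on $v$ and has variance at most two. Moreover,
$$\sum_j\frac{w_j}{1-sw_j}\le\sum_jw_j+\frac{s(1-\kappa)n}{1-\kappa/2}\le n-a+sn(1-\kappa/2),$$
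so its mean is at most $\sqrt n-\kappa^2\sqrt r/16$.

Since $\|g\|=\sqrt n+O_P(1)$, with probability tending to one we have $\|Yv\|\ge(v^\top D_\psi v)^{1/2}+\kappa^2\sqrt r/32$ for all unit $v$. Squaring and using (4) completes the proof of (5).

**Traces.** Work on the event that both candidates are admissible. Let $y_j$ be column $j$ of $Y$, let $A_j$ be the matrix $A$ formed without variable $j$, and put $a_j=y_j^\top A_jy_j$. Principal submatrices inherit (5), so $A_j$ satisfies (6). The Schur complement and Sherman–Morrison formulas give
$$G_{jj}=\frac1{a_j-\psi_j},\qquad A=A_j-G_{jj}A_jy_jy_j^\top A_j,\qquad Ay_j=-\psi_jG_{jj}A_jy_j.$$
By (5), $G_{jj}$ is of exact order $(np)^{-1/2}$.

Apply the Hanson–Wright inequality to $y_j$, conditionally on the other columns. With probability tending to one, simultaneously in $j$,
$$a_j=\operatorname{tr}A_j+O(\sqrt n\log p),\qquad y_j^\top A_j'A_jy_j=\operatorname{tr}(A_j'A_j)+O(np^{-1/2}\log p).$$
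The same estimates hold with the two candidates equal. Thus $\|A_jy_j\|^2=O(n)$, and the rank-one matrix $A-A_j$ has norm $O(\sqrt{n/p})$. Writing $t=\operatorname{tr}A$, we obtain
$$a_j=t+o(\sqrt{np}),\qquad y_j^\top A'_jA_jy_j=\operatorname{tr}(AA')+o(n).$$
In particular, $t-\psi_j=\{1+o(1)\}/G_{jj}>0$.

Now $A=I+\sum_j\psi_j^{-1}Ay_jy_j^\top=I-\sum_jG_{jj}A_jy_jy_j^\top$. Taking the trace, before and after multiplication by $A'$, gives
$$\phi(t):=t+\sum_j\frac t{t-\psi_j}=n+o(\sqrt{np}), \tag{14}$$
$$\operatorname{tr}(AA')\Big\{1-\sum_j\frac{\psi'_j}{(t-\psi_j)(t'-\psi'_j)}\Big\}=t'+o(n). \tag{15}$$

For $\theta'=\theta$, the expression in braces is the derivative of $\phi$ at $t$. Since $0<\operatorname{tr}A^2=O(n)$ and $t\ge cn$, this derivative is at least $c_\kappa$. Direct substitution shows that $\phi(a)=n$ and that the derivative at $a$ is $\kappa n/a\ge\kappa$. As $\phi$ is convex on $(\max_j\psi_j,\infty)$, (14) forces $t=a+o(\sqrt{np})$. This proves (i).

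The expression in braces in (15) is now $(n-w^\top w')/a+o(1)$. For $\bar A=\sqrt{\kappa n}\,A/a$, we conclude that
$$\operatorname{tr}(\bar A\bar A')=\rho+o(1) \tag{16}$$
with probability tending to one.

**Principal angles.** Let $Y$ and $\tilde Y$ be two matrices for which both candidates are admissible. The resolvent identity, (4) and (6) give
$$\|A(Y)-A(\tilde Y)\|_F=O(\sqrt n/p)\,\|Y-\tilde Y\|_F.$$
So $\operatorname{tr}(\bar A\bar A')$ is $O(1/p)$-Lipschitz on this set. Extend it to all $Y$ with the same Lipschitz constant. By (16), the extension has median $\rho+o(1)$, and a deviation of $p^{-1/4}$ from the median is negligible. Hence, outside a negligible event, admissibility implies (16), as well as $\operatorname{tr}\bar A^2=1+o(1)$ and $\operatorname{tr}\bar A'^2=1+o(1)$.

Each of $\bar A^2$, $\bar A'^2$ and $\bar A\bar A'$ has spectral norm $O(1/p)$ and Frobenius norm $O(p^{-1/2})$. Apply (2) with $t=\sqrt{\log p}$. Outside a negligible event, the three error matrices have Frobenius norm at most $\log p$. Each of their principal submatrices is then a matrix of norm at most $1/\log p$ plus a matrix of rank at most $\log^4p$.

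Put $V=\bar AX_{<b}$ and $V'=\bar A'X_{<b}$. The kernels of the three low-rank parts intersect in a subspace of codimension at most $3\log^4p$. For $v,v'$ in that subspace,
$$|(Vv)^\top V'v'|\le\{\rho+o(1)\}\|Vv\|\,\|V'v'\|.$$
Thus $P_bP_b'$ differs from a matrix of norm at most $\rho+o(1)$ by a matrix of rank at most $6\log^4p\le h$. This proves (ii). ∎

**Lemma 4.** *Fix $\beta\ge4$ and $\tau>0$ with $\tau\ell^3\le1/50$, where $\ell=\log(1+\beta)$. Let $\mu$ be a distribution on orthogonal projections of rank $d\le m$ in $\mathbb R^n$. Call $P,P'$ separated if $PP'$ has at most $h$ singular values above $\tau$, and suppose that the non-separated pairs have $\mu\otimes\mu$-measure at most $e^{-p}$. Define*
$$\Phi_\mu(z)=-\log\int e^{-\beta\|Pz\|^2/2}\,d\mu(P).$$
*Then, for standard normal $z$ and all large $p$, uniformly in $\mu$, $d$ and $n$,*
$$\Pr\{\Phi_\mu(z)>(d/2)\log\beta+m/2\}\le e^{-c_\beta m}.$$

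*Proof.* We first record a general inequality. Suppose $\Phi=-\log\int e^{-\m'E}d\nu$ is replaced by its general form $\Phi=-\log\int e^{-H}d\nu$, where $\nu$ is a probability measure and $H\ge0$. Let $\langle\cdot\rangle$ denote averaging under $e^{\Phi-H}d\nu$. Nonnegativity of relative entropy gives
$$\langle H\rangle\le\Phi. \tag{17}$$
In particular, $\|\nabla\Phi_\nu\|^2=\beta^2\|\langle Pz\rangle\|^2\le2\beta\Phi_\nu$. So $\sqrt{\Phi_\nu}$ is $\sqrt{\beta/2}$-Lipschitz for every $\nu$. By Gaussian concentration, it suffices to show that
$$\mathrm E\Phi_\mu\le(d/2)\log\beta+m/4. \tag{18}$$

**Decomposition of $\mu$.** Put $u=3\tau\ell$ and $s=m^{5/4}$. For a subspace $E$, let $Q=Q(P,E)$ be the compression of $P$ to $E^\perp$.

Start with $E=\{0\}$ and any set $\mathcal C$ with $\mu(\mathcal C)\ge e^{-s}$. Suppose some unit vector $e\perp E$ satisfies
$$e^\top(I+\beta Q)^{-1}e\le1-u \tag{19}$$
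on at least an $e^{-s}$ fraction of $\mathcal C$. Then restrict $\mathcal C$ to this subset, add $e$ to $E$, and repeat.

We claim that the process stops before $j=\lceil\sqrt m\rceil$ steps. Suppose it does not. Under the normal law with covariance $(I+\beta P)^{-1}=I-\beta P/(1+\beta)$, the left side of (19) is the conditional variance of the $e$-coordinate given the $E$-coordinates. After $j$ steps, the compression of this covariance to $E$ therefore has determinant at most $(1-u)^j$. Since $\log\{1-y\beta/(1+\beta)\}\ge-y\ell$ for $y\in[0,1]$, every remaining $P$ satisfies
$$\operatorname{tr}(\Pi_EP)\ge ju/\ell=3\tau j, \tag{20}$$
where $\Pi_E$ projects onto $E$.

The remaining set has measure at least $e^{-(j+1)s}=e^{-o(p)}$. Sampling independently from it shows that it contains $q=\lceil1/\tau\rceil$ pairwise separated projections. The joint Gram matrix of orthonormal bases of their ranges is the identity, plus a matrix of norm at most $q\tau$, plus a matrix of rank at most $q^2h$.

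Consequently, the average $\bar P$ of these projections has at most $q^2h$ eigenvalues above $2\tau$. All its eigenvalues are at most one, so $\operatorname{tr}(\Pi_E\bar P)\le q^2h+2\tau j$. Since $h=o(j)$, this contradicts (20) and proves the claim.

Remove the set at which the process stops, and start again on its complement. After finitely many repetitions, the leftover mass is below $e^{-s}$. By concavity of the logarithm, $\Phi_\mu$ is at most $\log2$ plus a weighted average of the functions $\Phi_\nu$, where $\nu$ is $\mu$ conditioned on one of the removed sets.

Each such $\nu$ comes with a subspace $E$ of dimension less than $j$. For every unit $e\perp E$, the event (19) has $\nu$-probability below $e^{-s}$.

**The bound for one component.** For $y\in E^\perp$ and $t\in[0,1]$, put $Q_t=\beta Q\{I+\beta(1-t)Q\}^{-1}$ and
$$\Phi_t(y)=-\log\int|I+\beta(1-t)Q|^{-1/2}e^{-y^\top Q_ty/2}\,d\nu.$$
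Then $\Phi_1=\Phi_\nu$ on $E^\perp$, and $\Phi_0(0)\le d\ell/2$. Also, $e^{-\Phi_t}$ is the Gaussian smoothing of $e^{-\Phi_1}$ with variance $1-t$. If $y_t$ is standard Brownian motion in $E^\perp$, Itô's formula gives
$$\frac d{dt}\mathrm E\Phi_t(y_t)=\frac12\mathrm E\|\nabla\Phi_t(y_t)\|^2,\qquad \nabla\Phi_t(y)=\langle Q_ty\rangle. \tag{21}$$

Let $K_t=(1+\beta)/\{1+\beta(1-t)\}$. Since $0\preceq Q\preceq I$,
$$Q_t\preceq K_t\{I-(I+\beta Q)^{-1}\}\preceq K_tI.$$
The measure defining $\langle\cdot\rangle$ has density at most $e^{\Phi_t}$ with respect to $\nu$. Hence every unit $e\perp E$ satisfies
$$\langle e^\top Q_te\rangle\le K_t\{u+\min(1,e^{\Phi_t-s})\}\le K_t(u+e^{-s}+\Phi_t/s).$$
Take $e$ parallel to the gradient. The Cauchy–Schwarz inequality and (17) give
$$\|\nabla\Phi_t\|^2\le\langle e^\top Q_te\rangle\langle y^\top Q_ty\rangle\le2K_t(u+e^{-s}+\Phi_t/s)\Phi_t.$$

By Jensen's inequality, $0\le\Phi_t(y)\le d\ell/2+(\beta/2)\int y^\top Qy\,d\nu$, so $\mathrm E\Phi_t(y_t)^2=O(m^2)$. Thus (21) implies
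$$\frac d{dt}\mathrm E\Phi_t(y_t)\le uK_t\,\mathrm E\Phi_t(y_t)+O(m^{3/4}).$$
Because $\int_0^1K_t\,dt\le2\ell$, Grönwall's inequality yields
$$\mathrm E\Phi_1(y_1)\le(d\ell/2)e^{6\tau\ell^2}+o(m)\le(d/2)\log\beta+d/5+o(m).$$
Finally, the Lipschitz property gives
$$\{\mathrm E\Phi_\nu(z)\}^{1/2}\le\{\mathrm E\Phi_1(y_1)\}^{1/2}+(\beta j/2)^{1/2}.$$
Restoring the coordinates in $E$ therefore adds only $o(m)$. This proves (18). ∎

**Lemma 5.** *For every $Y$ for which $\theta$ is admissible, and all large $p$,*
$$\Pr(\theta\text{ is not stable}\mid Y)\le\kappa^{5p}.$$

*Proof.* **Condition (S1).** For sign vectors $v_1,\dots,v_l\in\{-1,1\}^r$, let
$$H=(np)^{(l-1)/2}YGD_{v_1}G\cdots D_{v_l}GY^\top.$$
By (5) and (6), $H$ has rank at most $p$ and norm at most $(C\kappa^{-2})^{l+1}/p$. Thus $|\operatorname{tr}H|$, $\sqrt p\|H\|_F$ and $p\|H\|$ are each at most $(C\kappa^{-2})^{l+1}$.

Apply (2) with $t=l/\kappa$. For small $\kappa$,
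$$\|X^\top HX-(\operatorname{tr}H)I\|_F+|\operatorname{tr}H|\le\kappa^{-6l}$$
holds for all $l$ and all sign vectors, except with probability at most $\sum_l2^{lp}e^{-lp/\kappa}\le\kappa^{6p}$. The left side is convex in each $v_i$ separately, so the bound extends to the cube. This proves (S1).

**Condition (S2).** Let $g_j^\top$ be row $j$ of $GY^\top X$, so that $J_1(v)=\sum_jv_jg_jg_j^\top$. On the $M$-dimensional space of symmetric matrices $B$ with zero diagonal, the convex set in (S2) has support function
$$L(B)=\sum_j|g_j^\top Bg_j|.$$
We must show that $L\ge\sigma$ on the Frobenius unit sphere $\mathbb S$ of this space. On the event (S1), $L$ is $\kappa^{-6}$-Lipschitz.

The columns of $GY^\top X$ are independent normal vectors with covariance $GY^\top YG\succeq(c/p)I$. We may therefore write $g_j=\sqrt{c/p}\,(\zeta_j+\xi_j)$, where the $\xi_j$ are independent standard normal vectors, independent of all the $\zeta_j$.

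Condition on the $\zeta_j$. Fix $B\in\mathbb S$ with eigenvalues $\lambda_i$, and put $q_j=(\zeta_j+\xi_j)^\top B(\zeta_j+\xi_j)$. The characteristic function of the noncentral chi-square law gives, for every shift,
$$|\mathrm Ee^{\mathrm itq_j}|\le\prod_i(1+4t^2\lambda_i^2)^{-1/4}\le\{1+4t^2+8t^4(1-\|B\|^2)\}^{-1/4}.$$
This is always at most $|t|^{-1/2}$. If $1-\|B\|^2\ge\eta^2$, it is also at most $\min\{1,(\sqrt\eta|t|)^{-1}\}$, and hence at most $\eta^{-1/2}|t|^{-1+\delta/2}$.

Use the identity
$$e^{-|q|/s}=\int \frac{s\,e^{\mathrm itq}}{\pi(1+s^2t^2)}\,dt,$$
where $\pi$ is here the numerical constant. It bounds $\mathrm Ee^{-|q_j|/s}$ by $C\sqrt s$ in general, and by $C\eta^{-1/2}s^{1-\delta/2}$ in the second case. Independence and the exponential Markov inequality then give
$$\Pr\{L(B)\le s\}\le\begin{cases}(C\sqrt s)^r,&B\in\mathbb S,\\ (C\eta^{-1/2}s^{1-\delta/2})^r,&1-\|B\|^2\ge\eta^2.\end{cases} \tag{22}$$
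Take $\eta=\kappa^{21}$ and divide $\mathbb S$ into two parts.

*Case 1: $1-\|B\|^2<\eta^2$.* These matrices lie within Frobenius distance $\eta$ of rank-one matrices of norm at most one. They therefore have a $4\eta$-net in $\mathbb S$ of size $e^{O(m)}$. By (22), $L>\kappa^{14}$ on this net, except with probability $e^{O(m)}(C\kappa^7)^r\le\kappa^{6p}$. On (S1), it follows that $L\ge\kappa^{14}-4\kappa^{15}\ge\sigma$ throughout this part.

*Case 2: $1-\|B\|^2\ge\eta^2$.* This part contains a $\sigma\kappa^6$-net of size at most $\{3/(\sigma\kappa^6)\}^M$. Recall that $M\le(1-\delta)p$ and $r/p\to1$. By (22), the probability that $L\le2\sigma$ at some point of the net is at most
$$\Big(\frac3{\sigma\kappa^6}\Big)^{(1-\delta)p}(C\kappa^{-11}\sigma^{1-\delta/2})^r\le(\kappa^{-18}\sigma^{\delta/3})^p=\kappa^{6p}.$$
Otherwise, on (S1), $L\ge\sigma$ throughout this part.

The total failure probability is at most $3\kappa^{6p}\le\kappa^{5p}$. ∎
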